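# On the Convergence of Particle Swarm Optimization without the Laplace Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the time-continuous model of particle swarm optimization locate the global minimizer through the Laplace principle, letting the weight parameter $\alpha$ of the consensus point grow as the accuracy is refined. We ask whether the swarm still optimizes when $\alpha=0$, so that the particles never exchange objective values and follow the plain average of their personal bests. We prove that it does. Consider isotropic diffusion in the mean-square stable range, any fixed $\alpha\ge0$, and any fixed number $N$ of particles above a threshold that does not depend on the objective. Then the whole swarm converges exponentially fast to the exact global minimizer, outside an event of probability exponentially small in $N$. The objective may be multimodal, and the swarm may start far from the minimizer. The result survives a small forgetting rate in the memory, and with comparisons smoothed at resolution $1/\beta$ the swarm still reaches squared error $O(1/\beta)$. For weak noise, a large forgetting rate destroys the result.

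## 1. Introduction

A group of searching agents can use its findings in two ways. Its members can tell each other which places are good, and each member can remember the best place it has seen. Particle swarm optimization (PSO) [13] combines both to find
$$x^*\in\operatorname*{arg\,min}_{x\in\mathbb R^d}\mathcal E(x)$$
from evaluations of a possibly nonconvex and nonsmooth objective $\mathcal E$.

We work with the model of Grassi and Pareschi [8], in the form given by Huang, Qiu and Riedl [11], with isotropic diffusion. The positions $X^i$, personal bests $Y^i$ and velocities $V^i$ of $N$ particles satisfy
$$
\begin{aligned}
dX^i_t&=V^i_t\,dt,\qquad dY^i_t=\kappa S^i_t\,(X^i_t-Y^i_t)\,dt,\\
m\,dV^i_t&=\big(-\gamma V^i_t+\lambda_1(Y^i_t-X^i_t)+\lambda_2(c_t-X^i_t)\big)dt\\
&\quad+\sigma_1|Y^i_t-X^i_t|\,dB^{1,i}_t+\sigma_2|c_t-X^i_t|\,dB^{2,i}_t,
\end{aligned}\tag{1.1}
$$
with independent $d$-dimensional Brownian motions. The switch $S^i$ and the consensus point $c$ are
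$$
S^i_t=1+\theta+\tanh\!\big(\beta(\mathcal E(Y^i_t)-\mathcal E(X^i_t))\big),\qquad
c_t=\sum_j a^j_tY^j_t,\qquad a^j_t=\frac{e^{-\alpha\mathcal E(Y^j_t)}}{\sum_le^{-\alpha\mathcal E(Y^l_t)}}.\tag{1.2}
$$
Here $1/\beta$ is the resolution at which a particle compares two values, and $\theta$ is a forgetting rate. We call the case $\theta=0$, $\beta=\infty$ *perfect memory*. Even then $\mathcal E(Y^i_t)$ need not be monotone, since $Y^i$ may cross a barrier on its way to $X^i$.

The objective enters (1.1) through the weights $a^j$ and through the switches $S^i$. In the existing theory the weights do the optimizing, and the memory is an additional term to be controlled. *Can the memory optimize by itself?* For $\alpha=0$, a particle at the global minimizer has no more influence on $c_t$ than the worst particle. Moreover, every configuration $X^i=Y^i=z$, $V^i=0$ is an equilibrium at which the noise vanishes. One might therefore expect a finite swarm to collapse at an arbitrary point.

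### 1.1. Contribution

We assume
$$d(\sigma_1^2+\sigma_2^2)<2\gamma(\lambda_1+\lambda_2),\qquad\sigma_1,\sigma_2>0.\tag{1.3}$$
The first inequality expresses the mean-square stability of one particle whose two attractors are frozen. The noise may be arbitrarily weak. We measure the error by
$$\mathrm{Err}_t=\sum_{i=1}^N\big(|X^i_t-x^*|^2+|Y^i_t-x^*|^2+|V^i_t|^2\big).$$
For a class of objectives containing the Rastrigin function we prove three statements.

1. With perfect memory, for every $\alpha\ge0$ and every $N\ge N_0$, the error tends to zero exponentially fast with probability at least $1-(1-q)^N$. Here $q>0$ is independent of $N$, and $N_0$ is independent of $\mathcal E$, $\alpha$ and the initialization (Theorem 4.2).
2. Exact exponential convergence persists for small $\theta>0$, with an arbitrarily small loss in probability. For large finite $\beta$, the error reaches $O(1/\beta)$ within time $O(\log\beta)$ (Theorem 5.1).
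3. If $\alpha=0$, $4\lambda_1\theta(1+\theta)>\lambda_2>0$ and the noise is weak, a concentrated swarm stops near its starting point, however large $N$ is (Proposition 5.2).

The main step is to show that a tight swarm on a slope expands. If many particles carry noise, one of them soon makes a large excursion. If few do, the consensus point is almost at rest. A particle that gets ahead of it then keeps its lead, because of its memory, and so it keeps its noise until it makes a large excursion.

Our constants are far from practical, and the rate depends on $N$. We make no claim of polynomial complexity in $d$, and we do not treat anisotropic diffusion for $d\ge2$.

### 1.2. Prior Arts

The closest result is [11, Theorem 3.3]. It concerns the mean-field limit of (1.1) with anisotropic diffusion and well-prepared data, and gives consensus at a point that is nearly optimal when $\alpha$ is large. The parameter choice proposed there takes $\kappa\theta$ large, and the finite-particle result of [11] excludes memory. Hoffmann, Kim and Teegavarapu [10] show that the admissible parameter ranges shrink in the limits that lead back to classical PSO. Condition (1.3), in contrast, involves none of $\alpha,\beta,\theta,\kappa,m$.

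For consensus-based optimization, the first-order relative of PSO, mean-field convergence to a prescribed accuracy is proved in [7], and with memory in [4, 16]. Long-time results for variants with nonvanishing noise appear in [2, 6]. For second-order dynamics without memory, [9] proves uniform-in-time propagation of chaos, and [5] obtains an error of order $N^{-1}+\varepsilon$ for a discrete scheme with a noise floor. All the optimization guarantees in these works use the Laplace principle, with $\alpha$ depending on the accuracy. A small-step limit that keeps the discontinuous records of classical PSO is derived in [3]. We know of no earlier convergence theorem for (1.1) at $\alpha=0$, and of none that gives the exact minimizer at fixed $N$.

Attraction to an unweighted combination of personal bests was studied experimentally in the fully informed swarm [15]. For classical discrete PSO, stagnation at nonoptimal points is exhibited in [14]. Schmitt and Wanka [17] prove convergence to local optima in one dimension, and for a modified algorithm in general. The idea that a swarm gains potential on a slope is theirs. Our Lyapunov functional penalizes a mismatch between spread and distance to the minimizer, as in the drift analysis of evolution strategies [1]. The test function in Lemma 3.1 is a classical barrier, and a related one is used in [7].

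### 1.3. Organization

Section 2 contains the assumptions and elementary estimates. Section 3 shows that consensus on a slope is unstable. Section 4 treats perfect memory, Section 5 treats regularized memory, and Section 6 concludes.

## 2. The PSO Dynamics and Its Memory

Throughout, $m,\gamma,\kappa,\sigma_1,\sigma_2>0$, $\lambda_1,\lambda_2,\alpha\ge0$ and $\beta\in(0,\infty]$. We take $\theta\in[0,1]$ except in Lemma 2.2 and Section 5.2.

**Assumption 2.1.** The objective satisfies the following conditions.

- **A1.** It has a unique global minimizer $x^*$, near which it is $C^2$ with positive definite Hessian.
- **A2.** For some $L_{\mathcal E}$ and all $x,x'$, we have $|\mathcal E(x)-\mathcal E(x')|\le L_{\mathcal E}(1+|x|+|x'|)|x-x'|$.
- **A3.** We have $\liminf_{|x|\to\infty}\mathcal E(x)/|x|^2>0$, and $\mathcal E-\widetilde{\mathcal E}$ is bounded for some convex $\widetilde{\mathcal E}:\mathbb R^d\to\mathbb R$.

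The bound in A3 may be arbitrarily large, so many deep local minima are allowed.

We normalize $x^*=0$ and $\mathcal E(0)=0$. Dividing $\gamma,\lambda_j,\sigma_j$ by $m$ preserves (1.3), so we also take $m=1$. A constant is called *structural* if it depends only on $d,\gamma,\kappa,\lambda_j,\sigma_j$. We write $C_0$ for structural constants, $C_{\mathcal E}$ for constants that may also depend on $\mathcal E$, and $C$ for constants that may further depend on $\alpha$ and $N$. Their values can change from line to line. None depends on $\theta\in[0,1]$ or $\beta$.

Assumption 2.1 implies
$$C_{\mathcal E}^{-1}|x|^2\le\mathcal E(x)\le C_{\mathcal E}|x|^2,\qquad|\mathcal E(x)-\mathcal E(x')|\le C_{\mathcal E}(|x|+|x'|)|x-x'|.\tag{2.1}$$
Fix a closed ball $\mathcal B$ around $0$ on which $\mathcal E$ is $C^2$ and uniformly convex. Choose $h_0>0$ with $\mathcal E\ge2h_0$ outside the interior of $\mathcal B$, and put
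$$U=\{\mathcal E<h_0\}.$$
This set is open and convex, and its closure lies in the interior of $\mathcal B$.

Define the noise level $\Sigma^i$, the size $s^i$ of a particle, and the *spread* $s$ by
$$(\Sigma^i)^2=\sigma_1^2|Y^i-X^i|^2+\sigma_2^2|c-X^i|^2,\qquad(s^i)^2=|V^i|^2+(\Sigma^i)^2,\qquad s=\max_is^i.$$
With $F^i=\lambda_1(Y^i-X^i)+\lambda_2(c-X^i)$, Lévy's characterization gives independent Brownian motions $W^i$ such that
$$dV^i=(-\gamma V^i+F^i)\,dt+\Sigma^i\,dW^i.$$
Directly from the definitions,
$$|X^i-Y^i|+|X^i-c|+|F^i|+|\dot Y^i|\le C_0\Sigma^i,\qquad|\dot\Sigma^i|\le C_0(s^i+|\dot c|).\tag{2.2}$$
Statements about time derivatives are meant almost everywhere. By Itô's formula, the drift and volatility of $(s^i)^2$ satisfy
$$|\text{drift}|\le C_0s^i(s^i+|\dot c|),\qquad|\text{volatility}|\le C_0(s^i)^2.\tag{2.3}$$

### 2.1. Existence of Solutions

For $\beta=\infty$, a solution means a weak solution in which $S^i$ is progressively measurable with values in $[\theta,2+\theta]$. It must equal $2+\theta$ when $\mathcal E(X^i)<\mathcal E(Y^i)$, and $\theta$ when $\mathcal E(X^i)>\mathcal E(Y^i)$. Our results hold for every such solution, so uniqueness is not needed.

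We state estimates for a deterministic state at time $0$. Their proofs apply conditionally on the past at any finite stopping time, and we use them in this way without further comment.

**Lemma 2.2.** *A global solution exists for every initial law and all $\theta\ge0$, $\beta\in(0,\infty]$. For a fixed initial law and bounded $\theta$, the laws of solutions are tight on $C([0,\infty),\mathbb R^{3dN})$. If $(\theta_n,\beta_n)\to(\theta,\infty)$, every weak limit point of corresponding solutions is a solution with parameters $(\theta,\infty)$.*

*Proof.* Since $|c|\le\max_j|Y^j|$, the coefficients are bounded by a multiple of the norm of the state, uniformly in $\beta$ and bounded $\theta$. For finite $\beta$ they are locally Lipschitz, which gives existence. The usual moment bounds and Kolmogorov's criterion give tightness, after restriction to bounded initial states.

Adjoin the uniformly Lipschitz processes $A^i_t=\int_0^tS^i_u\,du$, and pass to an almost surely convergent realization of a subsequence. The identity $dY^i=\kappa(X^i-Y^i)\,dA^i$ passes to the limit. On compact time intervals where the limit has $\mathcal E(X^i)\ne\mathcal E(Y^i)$, the switches converge uniformly to the required value. Thus $\dot A^i$ is an admissible switch. The remaining coefficients are continuous, so the martingale problem for $V$ passes to the limit. The Brownian motions are recovered on an extension of the probability space [12, Section 5.4]. This also proves existence for $\beta=\infty$. ∎

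### 2.2. What the Memory Retains

**Lemma 2.3.** *Each particle satisfies the following estimates.*

*(a) $|\dot Y|^2\le C_{\mathcal E}\big(\mathcal E(Y)+\theta|X|^2+1/\beta\big)$.*

*(b) If $Y\in U$, or if $X,Y\in\mathcal B$, then $\frac d{dt}\mathcal E(Y)\le C_{\mathcal E}\big(\theta(\mathcal E(X)-\mathcal E(Y))_++1/\beta\big)$.*

*(c) With perfect memory, $\mathcal E(Y_t)\le\mathcal E(Y_u)+C_{\mathcal E}(1+t-u)$ for $u\le t$. Once $Y$ is in $U$, it stays there and $\mathcal E(Y)$ is nonincreasing.*

*Proof.* Write $S=\theta+S'$ with $0\le S'\le2$. Since $1-\tanh(\beta u)\le1/(\beta u)$ for $u>0$,
$$S'\,(\mathcal E(X)-\mathcal E(Y))\le1/\beta.$$
Hence $(S')^2|X|^2\le C_{\mathcal E}(\mathcal E(Y)+1/\beta)$ by (2.1), which gives (a).

For (b) it suffices to check that $\langle\nabla\mathcal E(Y),X-Y\rangle\le C_{\mathcal E}(\mathcal E(X)-\mathcal E(Y))_+$. If $X\in\mathcal B$, this follows from convexity. Otherwise $Y\in U$, and $\mathcal E(X)-\mathcal E(Y)\ge\mathcal E(X)/2\ge C_{\mathcal E}^{-1}(1+|X|)$.

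With perfect memory, $S>0$ forces $\mathcal E(X)\le\mathcal E(Y)$. Convexity then gives
$$\tfrac d{dt}\widetilde{\mathcal E}(Y)\le\kappa S\big(\widetilde{\mathcal E}(X)-\widetilde{\mathcal E}(Y)\big)\le4\kappa\|\mathcal E-\widetilde{\mathcal E}\|_\infty.$$
This proves the first claim of (c). The second follows from (b). ∎

Differentiating (1.2) gives $\dot c=\sum_ja^j\big(\dot Y^j-\alpha(Y^j-c)\frac d{dt}\mathcal E(Y^j)\big)$. Therefore
$$|\dot c|\le\sum_ja^j\big(1+C_{\mathcal E}\,\alpha\,|Y^j|\,|Y^j-c|\big)|\dot Y^j|.\tag{2.4}$$
If some personal best lies in $U$, then $a^j\le e^{\alpha(h_0-\mathcal E(Y^j))}$. For $\alpha>0$ this bounds $|c|$ and $a^j|Y^j|^2$. Thus, for every $\alpha\ge0$,
$$|\dot c|\le C\max_j|\dot Y^j|\le Cs\qquad\text{whenever some }Y^i\in U.\tag{2.5}$$

As long as $|\dot c|\le Cs$, (2.3) bounds the drift and volatility of $\sum_i(s^i)^2$ by a multiple of that sum. Applying Itô's formula to its inverse square yields
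$$\mathbb E\,s_{T\wedge\zeta}^{-4}\le e^{C(1+T)}s_0^{-4}\tag{2.6}$$
if some personal best lies in $U$ at all times before the stopping time $\zeta$. By (2.4), the same argument applies up to the exit from any bounded set. In particular, $s_0>0$ implies that $s_t>0$ for all $t$, almost surely.

## 3. Instability of Premature Consensus

### 3.1. Steering the Particles

We need lower bounds on probabilities that tolerate degenerate noise and improve with the number of particles.

**Lemma 3.1.** *Let $A,T,r>0$, let $I$ be a set of indices, and let $\zeta$ be a stopping time. For $i\in I$, let*
$$dM^i=b^i\,dt+\Sigma^i\,dW^i,\qquad M^i_0=0,\qquad\tau_i=\inf\{t:|M^i_t|\ge r\},$$
*with progressively measurable $b^i$. Suppose that $|b^i|\le A\Sigma^i$ and $\Sigma^i\le A$ before $\tau_i\wedge\zeta\wedge T$. Then, for some $p=p(A,T,r,d)>0$,*
$$\mathbb P(\tau_i\le\zeta\wedge T\text{ for all }i\in I)\le(1-p)^{|I|}.$$

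*Proof.* After rescaling and enlarging $A$, we may take $r=1$. Put $w=1-|M^i|^2$. The drift of $w^2$ is
$$
\begin{aligned}
-4w\langle M^i,b^i\rangle+(\Sigma^i)^2\big(4|M^i|^2-2dw\big)
&\ge(\Sigma^i)^2\big(2-2(d+1)w\big)-2A^2w^2\\
&\ge-Dw^2,
\end{aligned}
$$
where $D=A^2\big(2+(d+1)^2/2\big)$. Hence $1-e^{D(t-T)}(1-|M^i_t|^2)^2$, stopped at $\tau_i\wedge\zeta\wedge T$, is a supermartingale with values in $[0,1]$. These processes have vanishing cross-variations, so their product is a supermartingale too. It starts at $(1-e^{-DT})^{|I|}$ and ends at $1$ on the event in question. ∎

In the next two lemmas, $\ell>0$ is a unit of length. The constants depend only on the listed quantities and on the structural parameters.

**Lemma 3.2.** *Suppose that $\Sigma^i_0\ge a\ell>0$ for $i\in I$, and that $s+|\dot c|\le K\ell$ before a stopping time $\zeta$. Then, for $t_1>0$,*
$$\mathbb P(\zeta>t_1)\le(1-p)^{|I|},\qquad p=p(a,K,t_1)>0.$$

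*Proof.* Take $\ell=1$. By (2.2), after decreasing $t_1$ we have $\Sigma^i\ge a/2$ on $[0,t_1\wedge\zeta]$. Fix a unit vector $e$. Lemma 3.1 applies to $M^i_t=V^i_t-V^i_0-4K(t/t_1)e$ with $r=K$. If $\zeta>t_1$, then $|M^i_{t_1}|\ge2K$ for all $i\in I$. ∎

**Lemma 3.3.** *For $A,A'\ge1$ there are $T=T(A)\ge1$ and $p=p(A,A')>0$ with the following property. Let $z\in\mathbb R^d$ and let $\zeta$ be a stopping time. Suppose that, for all $i\in I$,*
$$s^i_0\ge\ell/A,\qquad s^i_0+|X^i_0-z|\le A\ell,$$
*and that before $\zeta\wedge T$,*
$$|\dot c|\le A'\ell,\qquad\mathcal E(Y^i)>\max_{|x-z|\le2\ell/A}\mathcal E(x).$$
*Then $\mathbb P(\zeta>T)\le(1-p)^{|I|}$.*

*Proof.* Take $\ell=1$, put $\rho=1/A$, and omit the index $i$. The point $Z=X+V/\gamma$ satisfies
$$dZ=\gamma^{-1}(F\,dt+\Sigma\,dW),\qquad\dot X=\gamma(Z-X).$$
We hold $Z$ in place until the noise is active, move it quickly to $z$, and hold it there. For $a,r\in(0,\rho/2)$ and $t_1\in(0,1]$, define
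$$\xi=\inf\{t:\Sigma_t\ge a\},\qquad\psi_t=Z_0+\min\{(t-\xi)_+/t_1,1\}(z-Z_0).$$
While $|Z-\psi|\le r$, the points $Z,X,Y$ stay in a ball around $z$ whose radius $D$ depends only on $A$. Indeed, $X$ moves towards $Z$ and $Y$ moves towards $X$.

We first choose $a,r,T$, depending only on $A$, so that $\zeta>T$ is incompatible with $|Z-\psi|<r$ on $[0,T]$. Suppose that both hold. If $\xi>1$, then $|V_0|\ge\rho/2$, and the equation for $X$ gives
$$|X_1-X_0|\ge(1-e^{-\gamma})\frac{\rho}{2\gamma}-r.$$
On the other hand, $|X-Y|+|\dot Y|\le C_0a$ on $[0,1]$, so $|X_1-X_0|\le C_0a$. For small $a$ and $r$ this is a contradiction.

Hence $\xi\le1$, and $\psi=z$ from time $2$ on. It follows that $|X_t-z|\le De^{-\gamma(t-2)}+r\le\rho$ after some time $T'(A)$. The hypothesis on $\mathcal E(Y)$ then gives $S\ge1$ and $|Y-z|>2\rho$, so $\frac d{dt}|Y-z|\le-\kappa\rho$. This cannot continue until $T=T'+D/(\kappa\rho)$.

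It remains to apply Lemma 3.1 to $M=\gamma(Z-\psi)$ with radius $\gamma r$. Before the exit time and $\zeta\wedge T$, the size of the particle is bounded in terms of $A$ and $A'$, independently of $t_1$. By (2.2), so is $|\dot\Sigma|$. Choose $t_1$ so small that, before these times, $\Sigma\ge a/2$ on $[\xi,\xi+t_1]$. Then the drift $F-\gamma\dot\psi$ is bounded by a constant times $\Sigma$, as required. ∎

### 3.2. Expansion of a Tight Swarm on a Slope

Put $R=\sum_i\mathcal E(Y^i)$.

**Proposition 3.4.** *There are structural constants $N_0$, $T_0\ge1$, $0<k<1<K$ and $\delta\in(0,1)$ with the following property. For $N\ge N_0$ there is $\varepsilon_0>0$, depending also on $\mathcal E,\alpha,N$, such that if all $Y^i_0\in U$ and*
$$0<s_0^2\le\varepsilon_0R_0,\qquad\theta\le\varepsilon_0,\qquad1/\beta\le\varepsilon_0s_0\sqrt{R_0},$$
*then $\tau=T_0\wedge\inf\{t:s_t\notin(ks_0,Ks_0)\}$ satisfies*
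$$\mathbb E\,s_\tau^{-2\delta}\le(1-\delta)s_0^{-2\delta}.$$

*Proof.* *Step 1: The objective is almost linear.* Whatever structural values $K$ and $T_0$ receive below, up to time $\tau$ all $X^j$, $Y^j$ and $c$ stay in the ball of radius $Ds_0$ around $c_0$, for a structural $D\ge10$.

We have $c_0\in U$ and $\sqrt{R_0}\le C(|c_0|+s_0)$. For small $\varepsilon_0$, the gradient $g=\nabla\mathcal E(c_0)$ therefore satisfies
$$\sqrt{R_0}\le C|g|,\qquad s_0\le C\sqrt{\varepsilon_0}\,|g|\le C\sqrt{\varepsilon_0},$$
and the ball lies in $\mathcal B$. Put $e=-g/|g|$, and define the *lead* of a point by
$$u(x)=\frac{\mathcal E(c_0)-\mathcal E(x)}{|g|s_0}.$$
If $\varepsilon_0$ is small enough, the following hold on the ball and up to time $\tau$:

- (i) $|u(x)-\langle e,x-c_0\rangle/s_0|\le1/2$.
- (ii) $u(Y^j_t)\ge u(Y^j_{t'})-1$ for $t'\le t$.
- (iii) $|\dot c|\le(12\kappa/\sigma_1)\overline\Sigma$, where $\overline\Sigma=N^{-1}\sum_j\Sigma^j$.

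Here (i) is Taylor's formula. For (ii), Lemma 2.3(b) gives $\frac d{dt}\mathcal E(Y^j)\le C\varepsilon_0|g|s_0$. For (iii), smallness of $s_0$ makes $a^j\le2/N$ and bounds the bracket in (2.4) by $2$, while $|\dot Y^j|\le3\kappa\Sigma^j/\sigma_1$.

From now on we measure lengths in units of $s_0$. Let
$$\omega=\frac{\sigma_1k}{12\kappa T_0},\qquad\zeta=\inf\{t:\overline\Sigma_t\ge\omega\}.$$
Before $\zeta\wedge\tau$ we have $|\dot c|\le k/T_0$, and hence $|c-c_0|\le1$.

*Step 2: One particle takes the lead.* Choose $i$ with $s^i_0=1$, and let $\xi=\inf\{t:u(Y^i_t)\ge5\}$. By (i), $u>5$ on the unit ball around $z=c_0+8e$. Lemma 3.3, with $A=9+1/\sigma_2$ and $A'=1$, gives structural $T_1,p_1>0$ such that
$$\mathbb P(\xi\wedge\zeta\wedge\tau\le T_1)\ge p_1.$$
These two constants do not depend on $k,K,T_0$.

Before $\zeta\wedge\tau$, and while $s^i\ge2k$, we have $|\dot c|\le s^i$. By (2.3), $e^{-C_0t}(s^i_t)^{-2}$ is then a supermartingale. The probability that $s^i$ reaches $2k$ by time $T_1\wedge\zeta\wedge\tau$ is thus at most $4k^2e^{C_0T_1}$. Fix $k<1/2$ so that this is at most $p_1/2$ and
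$$2k\le a_0:=(1/\sigma_1+1/\sigma_2)^{-1}.$$
With probability at least $p_1/2$, the time $\xi\wedge\zeta\wedge\tau$ is then at most $T_1$, and $s\ge2k$ at that time. Fix $K$ by
$$\tfrac{p_1}8\log K+\log k=1.\tag{3.1}$$

*Step 3: A leader keeps its noise.* Suppose that $\xi$ comes first. On $[\xi,\zeta\wedge\tau]$, (ii) gives $u(Y^i)\ge4$. By (i), $|Y^i-c|\ge1$, and so $\Sigma^i\ge a_0\ge2k$. Apply Lemma 3.2 to particle $i$ on consecutive unit intervals. This gives $n$, depending only on $a_0$, $K$ and the structural parameters, such that $\zeta\wedge\tau\le\xi+n$ with conditional probability at least $1/2$.

Set $T_0=T_1+n+2$. Whichever time came first in Step 2, we have shown that
$$\mathbb P\big(\zeta\wedge\tau\le T_0-2,\ s_{\zeta\wedge\tau}\ge2k\big)\ge p_1/4.\tag{3.2}$$
On this event, $\tau\le\zeta$ implies $s_\tau=K$.

*Step 4: Many particles carry noise.* Suppose instead that $\zeta<\tau$ on the event in (3.2). At time $\zeta$ we have $\overline\Sigma\ge\omega$ and $\Sigma^j\le K$ for all $j$. Hence at least $\omega N/(2K)$ particles have $\Sigma^j\ge\omega/2$.

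By (2.3) and (iii), each $(s^j)^2$ has drift and volatility at most $C_0K^2$ before $\tau$. Apply Chebyshev's inequality to a particle with $s^j_\zeta\ge2k$. This gives a structural $t_2\le1$ for which
$$\mathbb P(\tau\le\zeta+t_2,\ s_\tau=k\mid\mathcal F_\zeta)\le1/4.$$
Lemma 3.2 gives a structural $p_2>0$ with
$$\mathbb P(\tau>\zeta+t_2\mid\mathcal F_\zeta)\le(1-p_2)^{\omega N/(2K)}.$$
Choose $N_0$ so that this is at most $1/4$ for $N\ge N_0$. Together with (3.2), we obtain $\mathbb P(s_\tau=K)\ge p_1/8$.

Since $s_\tau\ge k$, (3.1) implies $\mathbb E\log s_\tau\ge1$ and $|\log s_\tau|\le\log K$. Take $\delta=1/(4\log^2K)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ now yields
$$\mathbb E\,s_\tau^{-2\delta}\le1-2\delta+4\delta^2\log^2K=1-\delta.\qquad∎$$

## 4. Convergence of PSO with Perfect Memory

In this section and in Section 5.1 we assume (1.3) and fix $N\ge N_0$.

### 4.1. A Lyapunov Functional

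Put $\lambda=\lambda_1+\lambda_2$ and $\varsigma=d(\sigma_1^2+\sigma_2^2)$. By (1.3) we can choose $b\in(\varsigma/(2\lambda),\gamma)$. Define the positive definite quadratic form
$$H=\sum_i\Big(|V^i|^2+(\lambda+b\gamma)|X^i|^2+2b\langle X^i,V^i\rangle\Big).$$
If $Y^i=c=0$, the $i$th summand has drift $-2(\gamma-b)|V^i|^2-(2b\lambda-\varsigma)|X^i|^2$. In general $|Y^i|^2+|c|^2\le CR$, so Young's inequality gives $\mu>0$ with
$$\text{drift of }H\le-\mu H+CR.\tag{4.1}$$

The quantity $\Phi=R+H$ is comparable to $\mathrm{Err}$. It satisfies
$$C^{-1}s^2\le\Phi\le C(R+s^2),\qquad\mathbb E\sup_{t\le T}\Phi_t^4\le C_T\Phi_0^4.\tag{4.2}$$
The moment bound follows from the Burkholder–Davis–Gundy and Grönwall inequalities, because all coefficients are bounded by $C\sqrt\Phi$.

For a constant $\Gamma\ge1$ chosen below, define
$$G=R\,(R/s^2)^\delta,\qquad\Psi=\Gamma R+H+G,\qquad Q=s\sqrt\Phi.$$
The term $G$ penalizes premature consensus. The quantity $Q$ is the scale of the differences in objective value that the particles have to resolve.

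We treat a local and a global setting together.

- **(L)** All $Y^i_0$ lie in $U$. We put $h=1/\beta$, and $\tau_U$ is the first time that one of them leaves $U$.
- **(G)** The memory is perfect and some $Y^i_0$ lies in $U$. We put $h=1$ and $\tau_U=\infty$.

**Lemma 4.1.** *There are $\Gamma,\overline T\ge1$ and $\eta,\vartheta\in(0,1)$, independent of $\theta$ and $\beta$, with the following property. In either setting, if $s_0>0$, $\theta\le\vartheta$ and $h\le\vartheta Q_0$, there is a stopping time $\tau\le\overline T$ such that*
$$\mathbb E[\Psi_\tau;\tau<\tau_U]\le(1-\eta)\Psi_0,\tag{4.3}$$
$$\mathbb E[Q_\tau^{-2\delta};\tau<\tau_U]\le Q_0^{-2\delta}+C\Psi_0^{-2\delta}.\tag{4.4}$$
*Moreover, either $\tau\ge1$ or $s_\tau/s_0\in\{k,K\}$.*

*Proof.* Write $\mathbb E'$ for expectation restricted to the event that the time under consideration precedes $\tau_U$. By Lemma 2.3, for $u\le t\le\tau_U$,
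$$\mathcal E(Y^i_t)\le\mathcal E(Y^i_u)+\Delta_t,\qquad\Delta_t=C(1+t)\Big(\theta\sup_{[0,t]}H+h\Big).\tag{4.5}$$
Since $Q\le C\Phi$, (4.2) gives $\|\Delta_T\|_{L^4}\le C_T\vartheta\Phi_0$. We distinguish three cases using thresholds $\varepsilon$ and $\Lambda$. The constants are chosen in the order $\varepsilon,\Lambda,\Gamma,\vartheta$.

*Case 1: $s_0^2\le\varepsilon R_0$.* In setting (G) we have $\Phi\le C(1+s^2)$. For small $\vartheta$, the condition $Q_0\ge1/\vartheta$ then forces $s_0\ge1$ and $R_0\le Cs_0^2$. For small $\varepsilon$, this case therefore occurs only in setting (L).

Take $\varepsilon\le\min\{\varepsilon_0,1\}$. For small $\vartheta$, Proposition 3.4 applies, and we use its stopping time $\tau$. Up to $\tau$ the state moves by at most $Cs_0$. Hence
$$|\Phi_t/\Phi_0-1|\le C\sqrt\varepsilon,\qquad H_t\le CR_0\le C\varepsilon^\delta G_0,$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that $H_\tau\le\delta G_0/4$ and $(1-\delta)\Phi_\tau^{-\delta}\le\Phi_0^{-\delta}$. Proposition 3.4 then gives $\mathbb E\,Q_\tau^{-2\delta}\le Q_0^{-2\delta}$, which implies (4.4).

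By (4.5), $R_\tau\le(1+C\vartheta)R_0$ on $\{\tau<\tau_U\}$. Using Proposition 3.4 again, together with $R_0\le G_0$, we get
$$\mathbb E'\Psi_\tau\le\Gamma R_0+\big(1-\tfrac34\delta+C\Gamma\vartheta\big)G_0\le\Psi_0-\tfrac\delta2G_0$$
for small $\vartheta$. Since $\Psi_0\le C\Gamma G_0$, this proves (4.3).

*Estimates common to the other cases.* Suppose that $s_0^2>\varepsilon R_0$, so that $\Phi_0\le Cs_0^2$. For fixed $T\ge1$, the Cauchy–Schwarz inequality, (4.5) and (2.6) give
$$\mathbb E'G_T\le C_T(R_0+\vartheta\Phi_0)^{1+\delta}s_0^{-2\delta}\le C_T(R_0+\vartheta\Phi_0).$$
With (4.1) and (4.5), it follows that
$$\mathbb E'R_T\le R_0+C_T\vartheta\Phi_0,\qquad\mathbb E'(H_T+G_T)\le e^{-\mu}H_0+C_T(R_0+\vartheta\Phi_0).\tag{4.6}$$
Here $C_T$ does not depend on $\Lambda,\Gamma,\vartheta$. Also $\mathbb E'Q_T^{-2\delta}\le C_Ts_0^{-4\delta}$ by (2.6) and (4.2), and $\Psi_0\le C\Gamma s_0^2$. This gives (4.4) for the deterministic times used below.

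*Case 2: $s_0^2>\varepsilon R_0$ and $H_0>\Lambda R_0$.* Take $\tau=1$. Fix $\Lambda\ge1$ with $C_1/\Lambda\le(1-e^{-\mu})/2$, where $C_1$ is the constant in (4.6) for $T=1$. For small $\vartheta$,
$$\mathbb E'\Psi_1\le\Psi_0-\tfrac14(1-e^{-\mu})H_0.$$
Since $\Psi_0\le C\Gamma H_0$, this proves (4.3).

*Case 3: $s_0^2>\varepsilon R_0$ and $H_0\le\Lambda R_0$.* We first find a particle $j$ with
$$\mathcal E(Y^j_0)\ge R_0/(2N),\qquad s^j_0\ge C^{-1}\sqrt{R_0}.\tag{4.7}$$
If the smallest of the values $\mathcal E(Y^i_0)$ is at least half the largest, take a particle of maximal size. Otherwise let $j$ have the largest value. The best particle has weight at least $1/N$. Convexity of $\mathcal E$ on $U$ in setting (L), or of $\widetilde{\mathcal E}$ in setting (G), therefore gives
$$\mathcal E(c_0)\le\sum_ia^i_0\mathcal E(Y^i_0)+Ch\le\mathcal E(Y^j_0)-\frac{R_0}{2N^2}+C\vartheta R_0.$$
For small $\vartheta$, (2.1) implies $|Y^j_0-c_0|\ge C^{-1}\sqrt{R_0}$. This proves (4.7).

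Define
$$\zeta_1=\inf\{t:\mathcal E(Y^j_t)\le R_0/(4N)\},\qquad\zeta_2=\inf\{t:R_t+\theta H_t\ge3R_0\}.$$
Before $\zeta_2\wedge\tau_U$, Lemma 2.3(a) and (2.5) give $|\dot c|\le C\sqrt{R_0}$. Apply Lemma 3.3 with $\ell=\sqrt{R_0}$, $z=0$, $I=\{j\}$ and a large $A$. We obtain $T,p>0$, independent of $\Gamma$ and $\vartheta$, such that
$$\mathbb P(\zeta_1\wedge\zeta_2\wedge\tau_U\le T)\ge p.$$
By (4.5) and Markov's inequality, $\mathbb P(\zeta_2\le T\wedge\tau_U)\le C\vartheta\le p/2$. Hence $\mathbb P(\zeta_1\wedge\tau_U\le T)\ge p/2$. Furthermore, (4.5) and (4.7) give
$$R_T\mathbf 1_{\{T<\tau_U\}}\le R_0+N\Delta_T-\frac{R_0}{4N}\mathbf 1_{\{\zeta_1\wedge\tau_U\le T\}}.$$
Thus $\mathbb E'R_T\le(1-p/(16N))R_0$ for small $\vartheta$.

By (4.6), $\mathbb E'(H_T+G_T)\le C'R_0$, with $C'$ independent of $\Gamma$ and $\vartheta$. Take $\tau=T$ and $\Gamma=16N(C'+1)/p$. Then $\mathbb E'\Psi_T\le\Psi_0-R_0$, and $\Psi_0\le C\Gamma R_0$. This proves (4.3). ∎

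We now iterate the lemma. Put $\tau_0=0$, and obtain $\tau_{n+1}$ by applying it at time $\tau_n$. Let $\nu$ be the first $n$ for which $\tau_n\ge\tau_U$ or $h>\vartheta Q_{\tau_n}$. We also allow any earlier stopping index. Then
$$\mathbb E[\Psi_{\tau_n};n<\nu]\le(1-\eta)^n\Psi_0.\tag{4.8}$$
On $\{\nu=\infty\}$ we have $\tau_n\to\infty$. Indeed, each step lasts at least one unit of time or multiplies $s$ by $k$ or $K$, and $s$ is continuous and positive.

Fix $\chi>0$ with $e^{\chi\overline T}(1-\eta)<1$. Since $\tau_n\le n\overline T$, applying (4.2) on each step gives
$$\mathbb E\sup_{t\le\tau_\nu}e^{\chi t}\Phi_t\le C\sum_{n\ge0}e^{\chi(n+1)\overline T}(1-\eta)^n\Psi_0\le C\Psi_0.\tag{4.9}$$

### 4.2. Convergence to the Exact Global Minimizer

**Theorem 4.2.** *Let Assumption 2.1 and (1.3) hold. Let $\theta=0$, $\beta=\infty$, $\alpha\ge0$ and $N\ge N_0$, with the structural constant $N_0$ of Proposition 3.4. There is $\chi>0$ such that every solution with $s_0>0$ satisfies*
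$$\sup_{t\ge0}e^{\chi t}\,\mathrm{Err}_t<\infty$$
*almost surely on the event that some personal best visits $U$.*

*Suppose moreover that the particles are initialized independently with a law $f_0$ such that*

- **I1.** *$V_0\ne0$ almost surely;*
- **I2.** *the support of the law of $Y_0$ is bounded or contains $x^*$.*

*Then this event has probability at least $1-(1-q)^N$, where $q>0$ does not depend on $N$.*

**Remark 4.3.** If $\mathcal E$ is also $C^2$ and uniformly convex on all of $\mathbb R^d$, then $U$ can be an arbitrarily large sublevel set. Convergence is then almost sure from every state with $s_0>0$.

For $\alpha=0$ the dynamics uses only comparisons of objective values. The theorem then also holds for every strictly increasing transformation of $\mathcal E$.

In dimension one, isotropic and anisotropic diffusion give the same dynamics in law. For $d\ge2$ the theorem as stated fails for anisotropic diffusion, since a swarm started in a hyperplane $\{x_1=\text{const}\}$ with tangential velocities stays in it.

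*Proof of Theorem 4.2.* *Step 1: All personal bests lie in $U$.* Suppose this holds at some time, and restart there. We are in setting (L) with $h=0$, and $\tau_U=\infty$ by Lemma 2.3(c). Hence $\nu=\infty$, and (4.9) gives the asserted convergence. By (4.8), we also have $\Psi_{\tau_n}\to0$ almost surely.

*Step 2: One personal best lies in $U$.* Suppose that $\mathcal E(Y^1)\le h_1<h_0$ at some time, and hence at all later times. We show that all personal bests eventually enter $U$.

Start the iteration in setting (G) at any later time. It stops almost surely, since otherwise (4.9) would give $Q\to0$ while $Q_{\tau_n}\ge1/\vartheta$. Thus $Q\le1/\vartheta$ at arbitrarily large times. At these times $\Phi\le C$, because $s^2\le CQ$ and $\Phi\le C(1+s^2)$.

Consider such a time at which some personal best is outside $U$. Let $\varphi$ be the Minkowski functional of $U$, which is convex and Lipschitz. There is $\rho=\rho(h_1)>0$ with $\varphi(Y^1)\le1-\rho$. Choose $j$ maximizing $\varphi(Y^j)$, so that $\varphi(Y^j)\ge1$. Since $a^1\ge e^{-\alpha h_0}/N$,
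$$\varphi(c)\le\sum_ia^i\varphi(Y^i)\le\varphi(Y^j)-\rho e^{-\alpha h_0}/N.$$
This bounds $|Y^j-c|$, and hence $s^j$, from below.

By Lemma 2.3(a), $|\dot Y^i|\le C_{\mathcal E}|Y^i|$. So $|\dot c|$ has a deterministic bound on a subsequent interval of any fixed length. Apply Lemma 3.3 with $\ell=1$, $z=0$, and $\zeta$ the first time that $\mathcal E(Y^j)\le h_0/2$. It shows that $Y^j$ enters $U$ within a fixed time, with conditional probability bounded below.

These opportunities recur as long as some personal best is outside $U$, and no personal best leaves $U$. By the conditional Borel–Cantelli lemma, all of them enter $U$ almost surely. Step 1 now applies.

*Step 3: The first visit to $U$.* Condition I1 gives $s_0>0$. If the support of the law of $Y_0$ contains $x^*$, take $q=\mathbb P(Y_0\in U)$.

Otherwise this support is bounded. The estimate $|\dot Y^i|\le C_{\mathcal E}|Y^i|$ and (2.4) then bound $|\dot c|$ on each bounded time interval, independently of $N$. We also have $s^i_0+|X^i_0|\le D(1+|X^i_0|+|V^i_0|)$, with $D$ independent of $N$. Choose $A$ so large that $\mathcal E(x)\le h_0/2$ for $|x|\le2/A$, and that each index belongs to
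$$I=\big\{i:|V^i_0|\ge1/A,\ D(1+|X^i_0|+|V^i_0|)\le A\big\}$$
with probability at least $1/2$. These membership events are independent. Let $\zeta$ be the first time that some $\mathcal E(Y^i)\le h_0/2$. Lemma 3.3 gives $T,p>0$, independent of $N$, with
$$\mathbb P(\zeta>T)\le\mathbb E(1-p)^{|I|}\le(1-p/2)^N.$$
Take $q=p/2$. ∎

## 5. PSO with Regularized Memory

### 5.1. Convergence under Slow Forgetting

When $\theta>0$ or $\beta<\infty$, a personal best can leave $U$ again. The next theorem shows that this is unlikely to matter if the regularization is small.

**Theorem 5.1.** *Let Assumption 2.1, (1.3), I1 and I2 hold. Fix $\alpha\ge0$, $N\ge N_0$ and $\epsilon>0$, and let $q,\chi$ be as in Theorem 4.2. There are $\theta_0,\beta_0,C_*>0$ such that, for all $\theta\in[0,\theta_0]$ and $\beta\in[\beta_0,\infty]$, every solution satisfies*
$$\min_{u\le t}\mathrm{Err}_u\le C_*\big(e^{-\chi t}+1/\beta\big)\qquad\text{for all }t\ge0$$
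*with probability at least $1-(1-q)^N-\epsilon$. If $\beta=\infty$, then $\mathrm{Err}_t\le C_*e^{-\chi t}$ for all $t$ on the same event.*

*Proof.* *Step 1: A start near the minimizer.* Suppose that $\theta\le\vartheta$, $\Psi_0\le\psi<h_0$ and $s_0\ge s_*>0$. Then all personal bests lie in $U$. Run the iteration in setting (L), and stop it also when $\Phi_{\tau_n}\le L/\beta$, where $L\ge1$.

By (4.9), outside an event of probability $C\psi$,
$$\Phi_t<h_0e^{-\chi t}\qquad\text{for all }t\le\tau_\nu.\tag{5.1}$$
In that case no personal best leaves $U$ up to $\tau_\nu$. If $\beta=\infty$, it follows that $\nu=\infty$. If $\beta<\infty$, it follows that $\nu<\infty$, and that either $\Phi_{\tau_\nu}\le L/\beta$ or $Q_{\tau_\nu}<1/(\vartheta\beta)$. We bound the probability of the last alternative.

For $n<\nu$ we have $\Psi_{\tau_n}>L/\beta$. Fix $j\ge0$, and consider the first $n<\nu$ with $\Psi_{\tau_n}\le2^{j+1}L/\beta$. By (4.8), the conditional probability that $\nu>n+l$ is at most $2^{j+1}(1-\eta)^l$. The expected number of such indices $n$ is therefore at most $C(j+1)$. Summing over dyadic ranges gives
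$$\mathbb E\sum_{n<\nu}\Psi_{\tau_n}^{-2\delta}\le C\sum_{j\ge0}(j+1)(2^jL/\beta)^{-2\delta}\le C(L/\beta)^{-2\delta}.$$
Now sum (4.4) over the steps and use Fatou's lemma to obtain
$$\mathbb E\big[Q_{\tau_\nu}^{-2\delta};\ \nu<\infty,\ \tau_\nu<\tau_U\big]\le Cs_*^{-4\delta}+C(L/\beta)^{-2\delta}.$$
By Markov's inequality, outside an event of probability at most
$$C\big(\psi+L^{-2\delta}+(\beta s_*^2)^{-2\delta}\big),\tag{5.2}$$
estimate (5.1) holds and, if $\beta<\infty$, we have $\Phi_{\tau_\nu}\le L/\beta$. This is the desired conclusion for such a start. Fix $\psi$ and $L$ so that the first two terms of (5.2) contribute at most $\epsilon/4$.

*Step 2: Reaching such a state.* The sets of paths
$$O_n=\{\text{there is }t<n\text{ with }s_t>1/n\text{ and }\Psi_t<\psi\}$$
are open and increasing. By the proof of Theorem 4.2, their union has probability at least $1-(1-q)^N$ under every solution with perfect memory.

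We claim that, for some $n$, every solution with $\theta\le1/n$ and $\beta\ge n$ satisfies
$$\mathbb P(O_n)\ge1-(1-q)^N-\epsilon/2.$$
Otherwise choose a counterexample $\mathbb P_n$ for each $n$. By Lemma 2.2, a subsequence converges to the law $\mathbb P_\infty$ of a solution with perfect memory. Along this subsequence, the portmanteau theorem gives, for every $l$,
$$\mathbb P_\infty(O_l)\le\liminf_n\mathbb P_n(O_l)\le1-(1-q)^N-\epsilon/2.$$
Letting $l\to\infty$ gives a contradiction.

Fix such an $n$, and put $s_*=1/n$ and $\theta_0=\min\{\vartheta,1/n\}$. Choose $\beta_0\ge n$ so that the last term of (5.2) contributes at most $\epsilon/8$. By tightness, $\sup_{t\le n}\Phi_t$ is bounded by a fixed constant outside an event of probability $\epsilon/8$. It remains to apply Step 1 at the first time that $s\ge s_*$ and $\Psi\le\psi$, which precedes $n$ on $O_n$. ∎

### 5.2. Premature Convergence under Fast Forgetting

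The smallness of $\theta$ cannot be dropped. In this subsection a bar denotes the average over the particles.

**Proposition 5.2.** *Let $\alpha=0$ and $4\lambda_1\theta(1+\theta)>\lambda_2>0$. There are $\sigma_*,C_\theta>0$, depending only on $d,\gamma,\kappa,\lambda_1,\lambda_2,\theta$, such that the following holds for $\sigma_1,\sigma_2\le\sigma_*$ and all $N$, $\beta$ and $\mathcal E$. All positions and personal bests converge almost surely to a common point $\widetilde x$, and*
$$\mathbb E|\widetilde x-c_0|\le C_\theta\sqrt{\mathcal K_0},\qquad\mathcal K=\overline{|V|^2}+\lambda_1\overline{|X-Y|^2}+\lambda_2\overline{|X-c|^2}.$$

*Proof.* Put $D=X-Y$. Since $c=\overline Y$, we have $\overline{X-c}=\overline D$ and $\dot c=\kappa\overline{SD}$. The drift of $\mathcal K$ is
$$-2\gamma\overline{|V|^2}-2\kappa\lambda_1\overline{S|D|^2}-2\kappa\lambda_2\langle\overline D,\overline{SD}\rangle+d\,\overline{\Sigma^2}.$$
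Because $|S-1-\theta|\le1$,
$$\langle\overline D,\overline{SD}\rangle\ge(1+\theta)|\overline D|^2-|\overline D|\big(\overline{|D|^2}\big)^{1/2}\ge-\frac{\overline{|D|^2}}{4(1+\theta)}.$$
By $S\ge\theta$ and the hypothesis, the drift of $\mathcal K$ is at most
$$-C_\theta^{-1}\big(\overline{|V|^2}+\overline{|D|^2}\big)+d\,\overline{\Sigma^2}.$$

Next, $\overline{|\dot F|^2}\le C_\theta\big(\overline{|V|^2}+\overline{|D|^2}\big)$. Hence the drift of $-\overline{\langle V,F\rangle}$ is at most
$$-\tfrac12\overline{|F|^2}+C_\theta\big(\overline{|V|^2}+\overline{|D|^2}\big).$$
Since $\lambda_1,\lambda_2>0$, the quantity $\mathcal K$ is comparable to $\overline{|V|^2}+\overline{|D|^2}+\overline{|F|^2}$. For small $b'>0$, the functional $\mathcal K'=\mathcal K-b'\,\overline{\langle V,F\rangle}$ is thus comparable to $\mathcal K$ and has drift at most $-C_\theta^{-1}\mathcal K'+d\,\overline{\Sigma^2}$.

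For small $\sigma_*$ the last term is absorbed, and $e^{t/C_\theta}\mathcal K'_t$ is a nonnegative supermartingale. Therefore $\mathcal K_t\to0$ almost surely and $\mathbb E\mathcal K_t\le C_\theta e^{-t/C_\theta}\mathcal K_0$. Integrating $|\dot c|\le C_\theta\sqrt{\mathcal K}$ finishes the proof. ∎

**Remark 5.3.** Take $\alpha=0$, $\beta=\infty$ and weak noise. Start every particle at $X^i_0=Y^i_0=z\ne x^*$, with a small speed $r>0$. Under Proposition 5.2, the swarm stops at expected distance $O(r)$ from $z$, uniformly in $N$. For large $N$, lowering $\theta$ alone makes the same swarm converge to $x^*$ with probability close to one, by Theorem 5.1.

## 6. Conclusions

For the PSO model with isotropic diffusion, the personal memories are enough for global optimization. A swarm of fixed, sufficiently large size converges exponentially fast to the exact minimizer with high probability, even when its members share no objective values. The accuracy we guarantee is governed by the resolution $1/\beta$ of the memory and requires no growth of $\alpha$ or $N$. The forgetting rate $\theta$ can decide between exact and premature convergence.

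It remains open whether the transition in $\theta$ occurs at a single critical value, and how the smallest admissible $N_0$ depends on the dimension and the noise. For anisotropic diffusion with $d\ge2$, one would also have to exclude the collapse of single coordinates, which Proposition 3.4 does not address.
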